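# Frank-Wolfe under Unknown Drift: Optimal Dimension-Free Bounds on Every Quantile of the Gap for Smooth Non-convex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lafond, Wai and Moulines proved that the Frank-Wolfe (FW) algorithm, run on a slowly drifting non-convex objective, has a small FW gap at some round of each epoch $(T/2,T]$. We determine how many rounds must have a large gap. We consider bounded objectives with Lipschitz gradients on a compact convex set, with a known bound on these constants, and an oracle that estimates the FW vertex and the gap. Our multilevel FW algorithm makes two oracle calls per round and knows nothing about the drift. With an exact oracle, its number of rounds with gap above $\epsilon$ is minimax optimal for all $\epsilon$ and all compatible concave drift moduli at once, up to constant factors in the threshold and the count. The lower bound holds in high dimension, for randomized methods making a bounded number of feasible first-order queries per round. For per-round drift $O(t^{-\beta})$ and oracle error $O(t^{-\eta})$, the mean gap is $O(T^{-\min\{1/2,\beta/2,\eta\}})$ and the gap at *every* round of the epoch is $O(T^{-\min\{1/2,\beta/4,\eta\}})$. If the gradient moves by at most $bk^h$ in $k$ rounds, with $0<h\le1$, the drift contributes $O(b^{1/(1+h)})$ to the mean gap instead of $O(\sqrt b)$.

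## 1 Introduction

Let $\mathcal C\subseteq\mathbb R^d$ be compact and convex, and let $F_1,F_2,\dots$ be continuously differentiable, possibly non-convex functions. At round $t$ we must play a point $\theta_t$ that is nearly stationary for

$$\min_\theta F_t(\theta)\quad\text{s.t.}\quad\theta\in\mathcal C. \tag{1}$$

We study Frank-Wolfe (FW) methods, which access $\mathcal C$ through linear optimization (LO), and we allow a constant number of oracle calls per round.

For a fixed objective, [2] proved the rate $O(1/\sqrt T)$ for the best FW gap, and [3] treated inexact gradients. Lower bounds of this order for first-order stationarity appear in [4] and, with constraints, in [5]. The closest work to ours is that of Lafond, Wai and Moulines [1], who allow both drift and oracle errors and bound the smallest gap in an epoch.

For gradient methods under drift, [7, 8] bound cumulative stationarity errors by the total round-to-round variation, and [7] also proves lower bounds. The time-averaged gradient norm is bounded in [9], where it is pointed out that this does not control every iterate. The method of [6] is nearly stationary at every round for sliding-window objectives, but it runs an inner loop whose length is not bounded by a constant. We know of no published characterization of the distribution of the gap across rounds.

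**Contributions.** We improve Theorem 1 of [1] in three ways.

1. We bound the number of rounds above every threshold, with a matching lower bound in high dimension.
2. We measure the drift over long periods, so that cancellations improve the exponent.
3. We obtain a rate at every round. Limit points are stationary for uniformly convergent objectives, with no condition on the stationary values.

These results use a new FW variant and slightly more information than [1]. We need a known two-sided curvature bound, as provided by a Lipschitz gradient, whereas [1] uses only an upper bound and need not know it. Our oracle must also estimate the gap.

**Notations.** We write $[n]=\{1,\dots,n\}$, $\rho$ for the Euclidean diameter of $\mathcal C$, and $\operatorname{osc}f=\max_{\mathcal C}f-\min_{\mathcal C}f$. Gradients are measured in the seminorm $\|v\|_{\mathcal C}=\max_{a,a'\in\mathcal C}\langle v,a-a'\rangle$.

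**Preliminaries.** The FW gap, which vanishes exactly at the stationary points of (1), is

$$G_t(\theta)=\max_{a\in\mathcal C}\langle\nabla F_t(\theta),\theta-a\rangle .$$

We set $g_t=G_t(\theta_t)$ and $N_T(\epsilon)=\#\{t\in(T/2,T]:g_t>\epsilon\}$.

Suppose that $|F_t-F_{t-1}|=O(t^{-\beta})$ on $\mathcal C$ and that the LO error is $O(t^{-\eta})$. For the step size $t^{-\alpha}$, the analysis in [1] gives

$$\min_{T/2<t\le T}g_t=O\big(T^{-\min\{\alpha,\,1-\alpha,\,\beta-\alpha,\,\eta\}}\big). \tag{2}$$

It also shows that limit points are stationary if the objective is fixed and has finitely many stationary values, $\alpha>1/2$ and $\alpha+\eta>1$.

Under drift, no sequence with vanishing increments can in general have $g_t\to0$. Take $\mathcal C=[-1,1]$ and $F_t(\theta)=b_t\theta-\theta^2/2$ with $b_t=2\sin\log t$, so that $\beta=1$. If $g_t\to0$, then during each late rise of $b_t$ from about $-2$ to about $2$, the iterate moves from near $1$ to near $-1$. With vanishing increments it passes near $1/2$ and later near $-1/2$. But $G_t(\theta)\ge|b_t-\theta|/4$ for $|\theta|\le3/4$, so $b_t$ would be near $1/2$ and later near $-1/2$, although it is rising. Our algorithm therefore lets the played point jump.

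## 2 Main Results

**A1.** There is a known $K>0$ such that, for all $t$, all $\theta,a\in\mathcal C$ and all $\gamma\in[0,1]$, we have $\|\nabla F_t(\theta)\|_{\mathcal C}\le K$ and

$$|F_t(\theta+\gamma(a-\theta))-F_t(\theta)-\gamma\langle\nabla F_t(\theta),a-\theta\rangle|\le K\gamma^2/2 .$$

If $|F_t|\le B$ and $\nabla F_t$ is $L$-Lipschitz, then $K=4B+L\rho^2$ works. **We divide the objectives by $K$ and take $K=1$ throughout.** Thus $G_t\le1$ and $\operatorname{osc}F_t\le1$.

**A2.** An oracle call at $\theta\in\mathcal C$ in round $t$ returns $\hat a(\theta)\in\mathcal C$ and $\hat g(\theta)\in[0,1]$ such that

$$\langle\nabla F_t(\theta),\theta-\hat a(\theta)\rangle\ge G_t(\theta)-\delta_t,\qquad|\hat g(\theta)-G_t(\theta)|\le\delta_t .$$

A2 holds for a $\delta_t$-accurate LO applied to $v=\nabla F_t(\theta)$. It also holds for an exact LO applied to any $v$ with $\|v-\nabla F_t(\theta)\|_{\mathcal C}\le\delta_t$. In both cases, let $\hat g$ be $\langle v,\theta-\hat a\rangle$ clipped to $[0,1]$.

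We measure the drift of values and of gradients by

$$\nu_{s,t}=\operatorname{osc}(F_t-F_s),\qquad\omega_{s,t}=\max_{\theta\in\mathcal C}\|\nabla F_t(\theta)-\nabla F_s(\theta)\|_{\mathcal C}.$$

**Lemma 1.** *Under A1, $|G_t-G_s|\le\omega_{s,t}$ on $\mathcal C$, and $\nu_{s,t}\le\omega_{s,t}\le5\sqrt{\nu_{s,t}}$.*

*Proof.* The first inequality follows from the definitions, and the second from the mean value theorem. Let $E=F_t-F_s$ and $\nu=\nu_{s,t}\le2$. By A1, $|\langle\nabla E(\theta),a-\theta\rangle|\le\nu/\gamma+\gamma$ for $\gamma\in(0,1]$. Hence $\omega_{s,t}\le2(\nu/\gamma+\gamma)$. Take $\gamma=\sqrt{\nu/2}$, or let $\gamma\to0$ if $\nu=0$. ∎

**The multilevel FW algorithm.** The *levels* are the numbers $2,1,\frac12,\frac14,\dots$. Each level $\lambda$ stores a point $z_\lambda$, initially $\theta_1\in\mathcal C$, and a length $\ell_\lambda$, initially $0$. The algorithm also keeps a current level $\lambda=1$, a search point $x=\theta_1$ and a counter $\ell=0$.

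In round $t$, play $\theta_t$, call the oracle at $\theta_t$ and at $x$, and execute the first case that applies.

- **Up**, if $\hat g(\theta_t)>\lambda$. Save $z_\lambda\leftarrow x$. Let $\lambda'$ be the smallest level with $\hat g(\theta_t)\le3\lambda'/4$, and set $\ell_{\lambda'}\leftarrow\ell$.
- **Down**, if $\hat g(x)\le\lambda/4$. Set $\theta_{t+1}=x$ and $\lambda'=\lambda/2$. Save $z_\lambda\leftarrow x$ if and only if $\ell\ge\ell_\lambda$.
- **Step**, otherwise. Set $x\leftarrow x+\frac\lambda8(\hat a(x)-x)$ and $\ell\leftarrow\ell+1$.

After Up or Down, set $\lambda\leftarrow\lambda'$, $x\leftarrow z_{\lambda'}$ and $\ell\leftarrow0$. After Up or Step, set $\theta_{t+1}=\theta_t$.

Halving a gap estimate is borrowed from lazy FW methods [10]. The new features are a separate saved point for each level and the rule that discards short searches. If desired, replacing $\hat g$ by $\max\{\hat g,1/t\}$ limits the storage to $O(\log t)$ points and adds at most $1/t$ to $\delta_t$.

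Given an interval of rounds $W=\{S,\dots,T\}$, let $\nu(k)$ and $\omega(k)$ be the maxima of $\nu_{s,t}$ and $\omega_{s,t}$ over $s,t\in W$ with $|s-t|\le k$. Let $\delta=\max_{t\in W}\delta_t$.

**Theorem 1.** *Assume A1 and A2 and run the multilevel FW algorithm. Let $W$ be any interval, and let $\epsilon>0$ and an integer $k\ge1$ satisfy $\omega(k)+2\delta\le\epsilon$.*

*(i) For every integer $j\ge1$ with $\nu(j)\le k\epsilon^2$,*

$$\#\{t\in W:g_t>65\epsilon\}\le\frac2{\epsilon^2}\Big(1+|W|\,\frac{\nu(j)}j\Big). \tag{3}$$

*(ii) If $k\epsilon^2\ge1$, then $g_t\le33\epsilon$ for every $t\in W$ with $t\ge S+k$.*

*(iii) Whenever $\nu_{t-1,t}\to0$ and $\delta_t\to0$, we have $g_t\to0$. If also $F_t$ converges uniformly on $\mathcal C$ to a $C^1$ function $F$ satisfying A1, then every limit point of $\{\theta_t\}$ is stationary for $F$.*

The two time scales have a simple meaning. A small gap stays small for $k$ rounds. An unsuccessful search of that length lowers the objective by about $k\epsilon^2$. The drift then needs about $j$ rounds to undo this progress. Thus (3) charges the drift at its average speed over $j$ rounds, which may be far below $\nu(1)$.

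**Corollary 1.** *Assume A1 and A2. Let $T\ge4$ and $W=\{\lceil T/4\rceil,\dots,T\}$, and suppose that one of the following holds, with $b>0$ and $h\in(0,1]$.*

| Drift | $\epsilon_*$ | $p$ | $\epsilon^*$ |
|---|---|---|---|
| (a) $\nu(1)\le b$ | $b^{1/2}$ | $2$ | $b^{1/4}$ |
| (b) $\omega(k)\le bk^h$ for all $k$ | $b^{1/(1+h)}$ | $(1+h)/h^2$ | $b^{1/(1+2h)}$ |

*Then, with a constant $C$ that is absolute in (a) and depends only on $h$ in (b),*

$$\frac{N_T(\epsilon)}T\le C\Big(\frac1{T\epsilon^2}+\Big(\frac{\epsilon_*}\epsilon\Big)^p\Big)\quad\text{for all }\epsilon>C\delta, \tag{4}$$

$$\frac1T\sum_{T/2<t\le T}g_t\le C\big(T^{-1/2}+\epsilon_*+\delta\big),\qquad\max_{T/2<t\le T}g_t\le C\big(T^{-1/2}+\epsilon^*+\delta\big). \tag{5}$$

Theorem 1 is proved in Section 3 and Corollary 1 in Appendix A.

The setting of [1] is case (a) with $b=O(T^{-\beta})$ and $\delta=O(T^{-\eta})$. The mean gap then has exponent $\min\{1/2,\beta/2,\eta\}$. This is at least the exponent in (2) for every $\alpha$, and it requires no knowledge of $\beta$ or $\eta$. Every round has exponent $\min\{1/2,\beta/4,\eta\}$. In case (b), an analysis based on the per-round drift gives $\sqrt b$, which (5) improves in order whenever $h<1$. We now give two applications, both with exact oracles.

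### 2.1 Online FW algorithm

Let $F_t=t^{-1}\sum_{s\le t}f_s$, where the losses $f_s$ satisfy A1 and are otherwise arbitrary. Since $F_t-F_{t-1}=(f_t-F_{t-1})/t$, we have $\omega_{t-1,t}\le2/t$. Case (b) holds with $h=1$ and $b=8/T$, so

$$N_T(\epsilon)=O(\epsilon^{-2}),\qquad g_T=O(T^{-1/3}).$$

The proof in [1] controls the mean gap. It therefore yields $N_T(\epsilon)=O(\sqrt T/\epsilon)$, which is weaker for $\epsilon\gg T^{-1/2}$.

Suppose now that the losses are i.i.d., with uniformly bounded and uniformly Lipschitz gradients. Put $\xi_s=\nabla f_s-\mathbb E\nabla f_s$. Apply Hoeffding's inequality to each coordinate, at each point of a $1/T$-net of $\mathcal C$, and on each interval $I\subseteq[T]$. Leaving the net changes each sum by $O(1)$. Hence, with probability at least $1-T^{-2}$,

$$\max_{\theta\in\mathcal C}\Big\|\sum_{s\in I}\xi_s(\theta)\Big\|_{\mathcal C}\le C'\sqrt{|I|\log T}\quad\text{for all intervals }I\subseteq[T], \tag{6}$$

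where $C'$ depends on $d$, $\rho$ and the gradient bounds. On the interval $W$ of Corollary 1, this gives $\omega(k)=O(\sqrt{\log T/T})$ for all $k$. Theorem 1(ii) with $k=\lfloor T/4\rfloor$ and the Borel-Cantelli lemma give $g_T=O(\sqrt{\log T/T})$ almost surely, for the same algorithm.

### 2.2 Sliding-window FW algorithm

Following [6], let $F_t=w^{-1}\sum_{s=t-w+1}^tf_s$, with $f_s=0$ for $s\le0$, and take $T\ge4w^2$. The per-round drift is $O(1/w)$, so the argument of [1] guarantees a best gap of $O(w^{-1/2})$.

For i.i.d. losses as above, $w(\nabla F_t-\nabla F_s)$ is a difference of two sums of $|t-s|$ consecutive noise terms. On the event (6), case (b) holds with $h=1/2$ and $b=2C'\sqrt{\log T}/w$. Up to powers of $\log T$, the mean gap is $O(w^{-2/3})$ and the largest gap is $O(w^{-1/2})$. The drift term in (4) decays as $\epsilon^{-6}$.

## 3 Proof of Theorem 1

Since $g_t\le1$, we may assume $\epsilon<1/33$. Let $\lambda_0$ be the level in $[16\epsilon,32\epsilon)$, and call a level *high* if it is at least $\lambda_0$. Let $\lambda_t$ be the level at the start of round $t\ge1$. Subtracting constants, assume $\min_{\mathcal C}F_t=0$. Then $0\le F_t\le1$ and $|F_t-F_s|\le\nu_{s,t}$ on $\mathcal C$.

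Cut the sequence of rounds after every Up and every Down, and call the pieces *episodes*. The level and the played point are constant within an episode. A finished episode with $\ell$ Steps has $\ell+1$ rounds. An episode is *saved* if it ends by executing $z_\lambda\leftarrow x$. It is *interior* if it starts after round $S$ and ends by round $T$.

**Lemma 2.** *The following hold.*

*(a) For $S<t\le T$ we have $g_t\le\lambda_t+\epsilon$. An Up in such a round leads to $2\lambda_t$ if $\lambda_t$ is high, and to a level at most $\lambda_0$ otherwise.*

*(b) An interior episode at a high level that ends with Up has at least $k$ Steps.*

*(c) Let round $t\in W$ be a Step from $x$ to $x^+$ at a high level $\lambda$. For every $s\in W$ with $|s-t|\le k$, we have $F_s(x)-F_s(x^+)\ge\lambda^2/128$.*

*Proof.* In round $t-1$ the oracle was called at the point $\theta_t$. In each of the three cases its estimate was at most $\lambda_t$. If round $t$ starts an episode, the estimate was at most $3\lambda_t/4$.

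By A2 and Lemma 1, both $g_t$ and its estimate in round $t$ are at most $\lambda_t+\omega(1)+2\delta\le\lambda_t+\epsilon$. This is at most $\frac34(2\lambda_t)$ if $\lambda_t$ is high, and at most $\frac34\lambda_0$ otherwise. Since Up always raises the level, (a) follows.

In (b), suppose the episode has level $\lambda$ and $\ell<k$ Steps. Its last round comes $\ell+1\le k$ rounds after an estimate of at most $3\lambda/4$ at the same played point. The final estimate is then at most $3\lambda/4+\epsilon\le\lambda$, which excludes Up.

In (c), we have $\langle\nabla F_s(x),x-\hat a(x)\rangle\ge\hat g(x)-2\delta-\omega(k)\ge\lambda/4-\epsilon\ge\lambda/8$. By A1 the decrease is at least $(\lambda/8)^2-(\lambda/8)^2/2$. ∎

A *run* is a sequence of consecutive Step rounds in $W$. By Lemma 2(c), with $s$ its first round,

$$\text{a run of at most $k$ Steps at a high level $\lambda$ has at most }128/\lambda^2\text{ Steps.} \tag{7}$$

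**Proof of (i).** Put $A=1+|W|\nu(j)/j$ and $Q_\lambda=256A/\lambda^2$. The next lemma freezes the objective on blocks, a standard device under drift [11], but does so on two time scales.

**Lemma 3.** *Consider disjoint runs at one high level $\lambda$, listed in time order. Suppose that each has at least $k$ Steps and starts from the point where the previous one ended. Then they have at most $Q_\lambda$ Steps in total.*

*Proof.* Split each run into blocks of between $k$ and $2k-1$ Steps. Let block $i$ have $n_i$ Steps and lead from $y_{i-1}$ to $y_i$. Let $s_i$ be its $k$th round, and put $\sigma_i=S+j\lfloor(s_i-S)/j\rfloor$.

By Lemma 2(c), block $i$ lowers $F_{s_i}$ by at least $n_i\lambda^2/128$. Also $|s_i-\sigma_i|<j$ and $\nu(j)\le k\epsilon^2\le n_i\lambda^2/256$. Therefore

$$F_{\sigma_i}(y_{i-1})-F_{\sigma_i}(y_i)\ge n_i\lambda^2/256 .$$

The $\sigma_i$ are nondecreasing and differ by multiples of $j$, so $|F_{\sigma_{i+1}}-F_{\sigma_i}|\le\nu(j)(\sigma_{i+1}-\sigma_i)/j$. Summing over the blocks gives

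$$\frac{\lambda^2}{256}\sum_in_i\le1+\sum_i(F_{\sigma_{i+1}}-F_{\sigma_i})(y_i)\le A,$$

where the second sum is over pairs of consecutive blocks. ∎

By Lemma 3 and (7), any single run at a high level $\lambda$ has at most $Q_\lambda$ Steps.

Call an episode *regular* if it is interior and is not the first interior Down episode of its level. At each level, at most three episodes meeting $W$ are not regular.

Let $E$ be a regular Down episode at a level $\lambda\ge2\lambda_0$, and let $E^-$ be the preceding interior Down episode at that level. Between them the level returns from $\lambda/2$ to $\lambda$. By Lemma 2(a) it cannot jump over $\lambda$, and an Up can reach $\lambda$ only from $\lambda/2$. Call the episode ending with the last such Up before $E$ the *partner* of $E$. It lies between $E^-$ and $E$, so it is interior and distinct episodes have distinct partners. Its number of Steps is the value $\ell_\lambda$ tested at the end of $E$. By Lemma 2(b), this value is at least $k$.

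It follows that every regular saved episode at a level $\lambda\ge2\lambda_0$ has at least $k$ Steps, whether it ends with Up or Down. Each saved episode starts from the endpoint of the previous saved episode of its level. Removing the one interior episode that may not be regular leaves at most two families to which Lemma 3 applies. Thus

$$\text{the regular saved episodes at a level $\lambda\ge2\lambda_0$ have at most }2Q_\lambda\text{ Steps in total.} \tag{8}$$

We now count the rounds of $W$ spent at a level $\lambda\ge4\lambda_0$.

- Regular saved episodes have at most twice as many rounds as Steps. They contribute at most $4Q_\lambda$.
- A regular unsaved episode has $\ell+1\le\ell_\lambda$ rounds. Its partner has $\ell_\lambda$ Steps and is regular and saved at level $\lambda/2$. By (8), these episodes contribute at most $2Q_{\lambda/2}=8Q_\lambda$.
- The remaining episodes contribute at most $3(Q_\lambda+1)\le4Q_\lambda$, because $Q_\lambda\ge64$.

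The number of rounds of $W$ with $\lambda_t\ge4\lambda_0$ is therefore at most

$$16\sum_{\lambda\ge4\lambda_0}Q_\lambda\le\frac43\cdot\frac{256A}{\lambda_0^2}\le\frac{4A}{3\epsilon^2}.$$

Every other round $t>S$ of $W$ has $g_t\le2\lambda_0+\epsilon\le65\epsilon$. Adding round $S$ gives (3).

**Proof of (ii).** For a high level, $128/\lambda^2\le1/(2\epsilon^2)<k$. Applying (7) to initial segments shows that every run at a high level has at most $128/\lambda^2<k$ Steps. By Lemma 2(b), no interior episode at a high level ends with Up. Hence an interior episode above $\lambda_0$ is followed by one at half its level. By Lemma 2(a), an interior episode at or below $\lambda_0$ is followed by another at or below $\lambda_0$.

Consider the episode containing round $S$. If it is not high and continues past $S$, the level never exceeds $\lambda_0$ in $W$. Otherwise it occupies at most $128/\lambda_0^2+1$ rounds of $W$. In either case, the rounds with $\lambda_t>\lambda_0$ lie among the first

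$$\sum_{\lambda\ge\lambda_0}\Big(\frac{128}{\lambda^2}+1\Big)\le\frac43\cdot\frac{132}{\lambda_0^2}<\frac1{\epsilon^2}\le k$$

rounds of $W$, where we used $\lambda\le2$. For $t\ge S+k$, Lemma 2(a) gives $g_t\le\lambda_0+\epsilon\le33\epsilon$.

**Proof of (iii).** Fix $k$ and take $W=\{T-k,\dots,T\}$. As $T\to\infty$, we have $\delta\to0$, and Lemma 1 gives $\omega(k)\le5\sqrt{k\nu(1)}\to0$. Part (ii) yields $\limsup_Tg_T\le33/\sqrt k$ for every $k$. Finally, Lemma 1 applied to $F_t$ and $F$ shows that $G_t$ converges uniformly to the gap function of $F$. That function is continuous, so it vanishes at every limit point. ∎

## 4 Optimality

Call a pair of functions $\bar\nu,\bar\omega:\{1,2,\dots\}\to[0,1]$ *admissible* if both are nondecreasing, $\bar\nu(k)/k$ and $\bar\omega(k)/k$ are nonincreasing, and $\bar\omega^2\le\bar\nu\le\bar\omega$. Concave moduli have the first two properties. The compatibility condition mirrors Lemma 1.

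Let $\mathcal F$ be the class of instances, in any dimension, that satisfy A1 with $K=1$ and

$$\nu_{s,t}\le\bar\nu(t-s),\qquad\omega_{s,t}\le\bar\omega(t-s)\qquad(1\le s<t\le T).$$

For $\epsilon\in(0,1]$, let $k$ be the least integer in $[1,T]$ with $\bar\omega(k)\ge\epsilon$. Let $j$ be the least integer in $[k,T]$ with $\bar\nu(j)\ge k\epsilon^2$. Each is set to $T$ if no such integer exists. Define

$$P_T(\epsilon)=\begin{cases}\min\{T,\ \epsilon^{-2}+Tk/j\}&\text{if }k\epsilon^2\le1,\\0&\text{otherwise.}\end{cases}$$

An *$m$-query method* knows $\mathcal C$, $T$, $\epsilon$ and the moduli, and it may be randomized. In round $t$ it queries at most $m$ points of $\mathcal C$, receives the exact values and gradients of $F_1,\dots,F_t$ there, and then chooses $\theta_t\in\mathcal C$. Projections and LO steps are free.

**Theorem 2.** *Fix an admissible pair and $T\ge2$.*

*(i) On every instance in $\mathcal F$, the multilevel FW algorithm with an exact oracle satisfies $N_T(130\epsilon)\le P_T(\epsilon)$ for all $\epsilon\in(0,1]$.*

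*(ii) For every $m\ge1$ and $\epsilon\in(0,1]$, there are a set $\mathcal C$, of dimension polynomial in $m,T,1/\epsilon$, and a random instance in $\mathcal F$ on $\mathcal C$ with the following property. Every $m$-query method satisfies, with probability at least $1/2$,*

$$N_T\Big(\frac\epsilon{2000(m+1)}\Big)\ge\frac{P_T(\epsilon)}4 .$$

*If $T\epsilon^2\le1$, or if $j=k$ and $k\epsilon^2\le1$, then with that probability every round of the epoch exceeds this threshold.*

*Proof of (i).* If $k=1$, then $\bar\nu(1)\ge\epsilon^2$, so $j=1$ and $P_T(\epsilon)=T$. Assume $k\ge2$. Then $\bar\omega(k)\le2\bar\omega(k-1)<2\epsilon$. We use Theorem 1 with $W=[T]$ and accuracy $2\epsilon$.

If $k\epsilon^2>1$, apply part (ii) with $\lfloor k/2\rfloor\ge k/3$. It gives $g_t\le66\epsilon$ for all $T/2<t\le T$. If $k\epsilon^2\le1$ and $j=k$, again $P_T(\epsilon)=T$. In the remaining case, $\bar\nu(j)\le2\bar\nu(j-1)<2k\epsilon^2$, and (3) gives $N_T(130\epsilon)\le\epsilon^{-2}/2+Tk/j$. ∎

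Part (ii) is proved in Appendix B.

To apply it to Corollary 1, let $b\le1$. Take $\bar\nu(k)=\min\{1,bk\}$ and $\bar\omega=\sqrt{\bar\nu}$ in case (a), and $\bar\nu(k)=\bar\omega(k)=\min\{1,bk^h\}$ in case (b). Before capping at $T$, we have $k=\lceil\epsilon^2/b\rceil$ and $k=\lceil(\epsilon/b)^{1/h}\rceil$, respectively. Substitution gives

- $j=k$ for $\epsilon\le\epsilon_*/2$;
- $k\epsilon^2\le1$ for $\epsilon\le\epsilon^*/2$;
- $k/j=\Omega((\epsilon_*/\epsilon)^p)$ for $\epsilon_*\le\epsilon\le\epsilon^*/2$.

Thus $\epsilon_*$, $p$, $\epsilon^*$ and the term $T^{-1/2}$ are optimal among dimension-free guarantees. The order of our bound on the mean is optimal even for the best round of the epoch.

The term $\delta$ is necessary for methods that see only the oracle of A2. On $[0,1]$, the answer $\hat a=\hat g=0$ is valid for both $F(\theta)=\delta\theta$ and $F(\theta)=-\delta\theta$, whose gaps sum to $\delta$ at every point.

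**Conclusions.** Under A1 and with an exact oracle, one FW variant with two calls per round attains the optimal dimension-free count of large gaps, up to constants, at every threshold and for every admissible drift. We have not determined the optimal counts in a fixed dimension, or for the special objectives of Sections 2.1 and 2.2. It also remains open whether the level decisions can be made in the decentralized setting of [1] with one gossip exchange per round.

## A Proof of Corollary 1

We may assume $b\le1$, since $g_t\le1$. Let $\epsilon\le1$ satisfy $\epsilon\ge4\delta$ and $\epsilon\ge10\epsilon_*$.

In case (a), Lemma 1 allows $k=j=1$ in (3). This gives $N_T(65\epsilon)\le2\epsilon^{-2}(1+Tb)$.

In case (b), take $k=\lfloor(\epsilon/(2b))^{1/h}\rfloor$ and $j=\lfloor k(k\epsilon)^{1/h}\rfloor$. Then $\omega(k)\le bk^h\le\epsilon/2$. Also $k\ge(\epsilon/(4b))^{1/h}$, so

$$k\epsilon\ge\big(\epsilon/(4\epsilon_*)\big)^{(1+h)/h}\ge1 .$$

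By Lemma 1, $\nu(j)\le bj^h\le bk^h\cdot k\epsilon\le k\epsilon^2$. Hence (3) applies, and

$$\frac{\nu(j)}{j\epsilon^2}\le\frac kj\le2(k\epsilon)^{-1/h}\le2(4\epsilon_*/\epsilon)^p .$$

Rescaling $\epsilon$ proves (4). For thresholds below a constant multiple of $\epsilon_*$, (4) is trivial once $C$ is large.

For the mean, integrate $N_T(\epsilon)/T$ over $\epsilon>0$. Bound it by $1$ up to $C(T^{-1/2}+\epsilon_*+\delta)$, and use (4) with $p\ge2$ beyond that point.

For the maximum, take $k=\min\{\lfloor T/4\rfloor,\lceil(\epsilon^*)^{-2}\rceil\}$. We have $\omega(k)\le5\sqrt{kb}$ in case (a) and $\omega(k)\le bk^h$ in case (b), so $\omega(k)\le8\epsilon^*$ in both. Apply Theorem 1(ii) with $\epsilon=k^{-1/2}+8\epsilon^*+2\delta$. It covers the epoch because $\lceil T/4\rceil+k\le\lfloor T/2\rfloor+1$. ∎

## B Proof of Theorem 2(ii)

We use a variant of the chain function of [4], together with its principle that each query reveals at most one new link. Our addition is the schedule. The body of a chain is built unseen over $j$ rounds, and its first link is switched on over $k$ rounds. We may assume $k\epsilon^2\le1$.

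**Schedules.** Chain $\kappa$ has a *plateau* $I_\kappa$ of $\tau\ge k$ consecutive integers, a head weight $u_\kappa(t)=(1-\operatorname{dist}(t,I_\kappa)/k)_+$, and a body weight $v_\kappa(t)$. We use one of two schedules.

- *Single.* There is one chain, with $\tau=\min\{T,\lfloor\epsilon^{-2}\rfloor\}$, $I_0=(T-\tau,T]$ and $v_0\equiv1$.
- *Periodic*, available when $j<T$. Here $\tau=k$. For $0\le\kappa<T/j$, put $I_\kappa=(T-\kappa j-k,\,T-\kappa j]$ and $v_\kappa(t)=(1-\operatorname{dist}(t,I_\kappa)/j)_+$.

In both, $\tau\epsilon^2\le1$, and at most three chains have a nonzero weight in any round.

The plateaus cover at least $\frac12\min\{T,\epsilon^{-2}\}$ rounds of $(T/2,T]$ in the single schedule, and at least $Tk/(2j)$ in the periodic one. If $j=T$, then $Tk/j=k\le\min\{T,\epsilon^{-2}\}$. Hence the available schedule with the larger coverage covers at least $P_T(\epsilon)/4$ rounds. It covers the whole epoch if $T\epsilon^2\le1$ or $j=k$. We use this schedule and show that all its plateau rounds have a large gap.

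**The instance.** Put $\mu=m+1$, $n=2\mu\tau$, $r=\epsilon/(18\mu)$ and $c=1/50$. Then $9nr=\tau\epsilon$ and $27nr^2\le1/4$. Let

$$\mathcal C=\{x\in\mathbb R^d:\ x\ge0,\ \|x\|_2\le1,\ \|x\|_1\le1+\tau\epsilon\},$$

whose diameter is at most $\sqrt2$.

Define $\Psi=0$ on $(-\infty,1]$, $\Psi=1$ on $[2,\infty)$, and $\Psi(1+y)=3y^2-2y^3$ for $y\in[0,1]$. Let $\Phi(y)=\int_0^y(1-\Psi(z-1))\,dz$. Both functions are nondecreasing. Moreover, $\Phi'=1$ on $[0,2]$, $\Phi'=0$ on $[3,\infty)$, and $0\le\Phi\le3$ on $[0,\infty)$.

Let $\pi$ be a uniformly random injection from the pairs $(\kappa,i)$, $i\in[n]$, into $[d]$. Write $y_{\kappa,i}=x_{\pi(\kappa,i)}/r$ and set

$$F_t(x)=-cr^2\sum_\kappa\Big[u_\kappa(t)\Phi(y_{\kappa,1})+v_\kappa(t)\sum_{i=2}^n\Psi(y_{\kappa,i-1})\Phi(y_{\kappa,i})\Big].$$

We call the term containing $\Phi(y_{\kappa,i})$ *link $i$* of chain $\kappa$.

**Smoothness.** We have $|\Psi'|\le3/2$, $|\Phi'|\le1$, $|\Phi''|\le3/2$, and $|\Psi''|\le6$ where it exists. On the nonnegative orthant, each bracket therefore has partial derivatives in $y$ bounded by $6$, and Hessian rows with absolute sums at most $23$. The gradient is continuous and piecewise smooth, so $\nabla F_t$ is $23c$-Lipschitz there. Also $\|\nabla F_t\|_2\le6cr\sqrt{3n}\le c$. Since $46c\le1$, A1 holds with $K=1$.

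**Drift.** For $s<t\le T$, put $D=t-s$, $\zeta_k=\min\{1,D/k\}$ and $\zeta_j=\min\{1,D/j\}\le\zeta_k$. Head weights change by at most $\zeta_k$ and body weights by at most $\zeta_j$. At most six chains are involved.

Use $\|v\|_{\mathcal C}\le\|v\|_1$ for the heads and $\|v\|_{\mathcal C}\le2(1+\tau\epsilon)\|v\|_\infty$ for the bodies. In the periodic schedule this gives

$$\omega_{s,t}\le6cr\zeta_k+12cr(1+k\epsilon)\zeta_j\le\tfrac12\epsilon\zeta_k+\tfrac12k\epsilon^2\zeta_j,$$

$$\nu_{s,t}\le18cr^2\zeta_k+18cnr^2\zeta_j\le\tfrac12\epsilon^2\zeta_k+\tfrac12k\epsilon^2\zeta_j .$$

Here $k\le j<T$, so $\bar\omega(k)\ge\epsilon$, $\bar\nu(k)\ge\epsilon^2$ and $\bar\nu(j)\ge k\epsilon^2$. Admissibility gives

$$\epsilon\zeta_k\le\bar\omega(D),\qquad\epsilon^2\zeta_k\le\bar\nu(D),\qquad k\epsilon^2\zeta_j\le\bar\nu(D)\le\bar\omega(D).$$

Thus the instance lies in $\mathcal F$. In the single schedule only the head varies. If $\tau<T$, then $k<T$ and the same head estimates apply. If $\tau=T$, there is no drift.

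**The gap on a plateau.** Let $t\in I_\kappa$, and let $x\in\mathcal C$ have $y_{\kappa,n}\le1$. Take the least $i$ with $y_{\kappa,i}<2$. Link $i$ contributes exactly $-cr$ to the partial derivative of $F_t$ in coordinate $\pi(\kappa,i)$. Every other contribution is nonpositive.

Let $x'$ be obtained from $x$ by zeroing the coordinates in which $\nabla F_t(x)$ vanishes. At most $3n$ coordinates remain, each less than $3r$. Hence $\|x'\|_2\le1/2$ and $\|x'\|_1\le\tau\epsilon$. The point $a=x'+\frac12e_{\pi(\kappa,i)}$ therefore lies in $\mathcal C$, and

$$G_t(x)\ge\langle\nabla F_t(x),x-a\rangle\ge\frac{cr}2=\frac\epsilon{1800\mu}. \tag{9}$$

**The chains stay hidden.** Count $\theta_t$ as the last query of round $t$, and pad each round to exactly $\mu$ queries. Let $s_\kappa$ be the first round in which $u_\kappa$ is positive. For a given query, let $q_\kappa$ be the number of queries made in rounds $t\ge s_\kappa$, up to and including that query. Call the query *good* if $y_{\kappa,i}\le1$ for all $\kappa$ and all $i\in[n]$ with $i\ge q_\kappa$.

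Define a truncated oracle that deletes the links $i>q_\kappa$ of each chain before answering. At a good query it agrees with the true oracle. Indeed, a deleted link $i\ge2$ contains the factor $\Psi(y_{\kappa,i-1})$ with $i-1\ge q_\kappa$, and this factor vanishes together with its derivative. Link $1$ is deleted only when $q_\kappa=0$, and then its weight is zero in all of $F_1,\dots,F_t$.

Run the method against the truncated oracle and fix its random seed. Each query then depends on $\pi$ only through the values $\pi(\kappa,i)$ with $i<q_\kappa$. Let $J\le nT$ be the total number of pairs $(\kappa,i)$. Given those values, each remaining value of $\pi$ is uniform on at least $d-J$ coordinates. A point of $\mathcal C$ has at most $r^{-2}$ coordinates above $r$. The probability that some query is not good is therefore at most

$$\frac{\mu TJ}{r^2(d-J)},$$

which is at most $1/2$ for $d=J+\lceil2\mu TJ/r^2\rceil$. When all queries are good, induction shows that the true and truncated executions coincide.

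Finally, for $t\in I_\kappa\cap[T]$, the query $\theta_t$ has $q_\kappa\le\mu(\tau+k)\le n$. If it is good, then $y_{\kappa,n}\le1$ and (9) applies. With probability at least $1/2$, every plateau round thus has $g_t\ge\epsilon/(1800\mu)>\epsilon/(2000\mu)$. ∎
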